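# Beyond the RCU\* Bound: Pairwise Independence Is Asymptotically Enough on Nondegenerate Discrete Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum-likelihood error probability of code ensembles for which only the law of a pair of codewords is known. We first give a finite-blocklength bound that is never worse than the RCU\* bound of Haim, Kochman and Erez. We then treat codewords with a product or constant-composition law, over discrete memoryless channels whose matrix, restricted to the inputs in use, has a positive nonsingular $2\times2$ submatrix. There, at every rate, every pairwise-independent ensemble has error probability at most $1+o(1)$ times that of i.i.d. codebooks. This bound is asymptotically exact above the critical rate. Between the critical rate and the mutual information it is smaller than RCU\* by a constant factor. If such a channel is additive over a finite field and the input is uniform, the bound also holds for the maximal error probability of structured linear codes.

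## I. Introduction

Suppose that the words of a codebook are drawn only pairwise independently. How much is lost relative to fully independent drawing? If $z$ competitors are expected to beat the transmitted word, a large i.i.d. codebook errs with probability close to $1-e^{-z}$. A union bound, which needs only pairs, gives $\min\{1,z\}$. For general pairwise-independent events the first expression is not an upper bound. Is it one for the events that arise in decoding?

The random-coding union (RCU) bound is due to Polyanskiy et al. [2]. Haim, Kochman and Erez [1] charged each tie half an error, obtaining the RCU\* bound for all conditionally-symmetric ensembles. Elkayam and Feder [3] tightened it to RCU⁺ by conditioning on the tie-breaking randomness. All three bounds retain the function $\min\{1,z\}$. We first replace the union of error events by a count of high-likelihood codewords. The resulting bound (Theorem 1) holds at every blocklength for the ensembles of [1]. For pairwise-independent ensembles it also improves on RCU⁺.

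Our main result (Theorem 3) answers the question above asymptotically. It assumes a product or constant-composition codeword law, and a positive nonsingular $2\times2$ submatrix in the channel matrix. Then no pairwise-independent ensemble is worse than the i.i.d. one by more than a factor $1+o(1)$. Above the critical rate, almost every code of the ensemble has the i.i.d. error probability up to such a factor, so the bound cannot be improved further for any of these ensembles. The reason is that pairwise independence alone forces the number of serious competitors to be asymptotically Poisson (Theorem 2). To our knowledge, this was not known even for the binary symmetric channel (BSC).

For additive channels of this kind, the result combines with the deterministic decoder of [1]. Any linear code can be multiplied by one element of an extension field so that its maximal error probability meets the bound.

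## II. Notation and Background

The channel $V(\mathbf y|\mathbf x)=\prod_{i=1}^nV(y_i|x_i)$ has finite alphabets $\mathcal X,\mathcal Y$. Logarithms are natural, and distances between distributions are in $\ell_1$. A codebook $\mathcal C=(\mathbf X_1,\dots,\mathbf X_M)$, $M\ge2$, may contain repetitions. Under any tie-breaking rule, its maximum-likelihood (ML) error probability is
$$\epsilon(\mathcal C)=1-\frac1M\sum_{\mathbf y}\max_mV(\mathbf y|\mathbf X_m).$$

**Definition 1 (Ensembles).** In a *random conditionally-symmetric ensemble* (RCSE), all pairs $(\mathbf X_m,\mathbf X_{m'})$ with $m\neq m'$ have the same law, that of $(\mathbf X,\bar{\mathbf X})$. The *dependence factor* is the least $\alpha$ such that $P_{\mathbf X\bar{\mathbf X}}\le\alpha\,P_{\mathbf X}\times P_{\mathbf X}$. A *pairwise-independent ensemble* (PIE) is an RCSE with $\alpha=1$.

For $M\ge3$ this is equivalent to the definition in [1]. The factor $\alpha$ is in the spirit of Shulman and Feder [4].

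Let $\mathbf Y$ be the output for input $\mathbf X$. Given $(\mathbf X,\mathbf Y)$, let $W$ and $Z$ be the probabilities that $V(\mathbf Y|\bar{\mathbf X})$ is, respectively, equal to and smaller than $V(\mathbf Y|\mathbf X)$. Let $U$ be an independent uniform variable on $[0,1]$, and put $\Omega=1-Z-UW$. The bounds of [1, Thm. 1] and [3, Thm. 9] are
$$\epsilon_{\mathrm{RCU}^*}=\mathbb E\min\{1,(M-1)(1-Z-W/2)\},\qquad \epsilon_{\mathrm{RCU}^+}=\mathbb E\min\{1,(M-1)\Omega\}.$$
(In [3], $M-1$ is relaxed to a slightly larger factor.) By Jensen's inequality, $\epsilon_{\mathrm{RCU}^+}\le\epsilon_{\mathrm{RCU}^*}$.

For the asymptotic results we fix an input distribution $P$ and delete the unused inputs, so that $P>0$. The codeword law is *standard* if it is $P^n$ for all $n$, or if it is uniform on the class of a type $P_n\to P$.

**Definition 2 (Nondegenerate channels).** A channel is *nondegenerate* if there are inputs $u,v$ and outputs $a,b$ whose four transition probabilities are positive and satisfy
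$$\chi=\frac{V(a|u)V(b|v)}{V(b|u)V(a|v)}>1. \tag{1}$$

Every channel with positive entries and positive mutual information is nondegenerate. The erasure channel and the Z-channel are not.

We express error probabilities through list sizes. Define
$$N(\mathbf y,t)=\#\{m:V(\mathbf y|\mathbf X_m)>t\},\qquad\lambda=\mathbb EN,\qquad\int f\,d\mu=\frac1M\sum_{\mathbf y}\int_0^\infty f(\mathbf y,t)\,dt .$$
The next lemma combines the covering view of decoding (cf. [5]) with the uniformity of the randomized rank used in [3].

**Lemma 1.** Every codebook satisfies
$$1-\epsilon(\mathcal C)=\int\mathbb 1\{N\ge1\}\,d\mu,\qquad\epsilon(\mathcal C)=\int(N-1)^+\,d\mu. \tag{2}$$
For a PIE and a bounded measurable function $\varphi$,
$$\mathbb E\varphi(\Omega)=\int\!\!\int_0^\lambda\varphi(z/M)\,dz\,d\mu. \tag{3}$$

*Proof.* Write each likelihood as $\int_0^\infty\mathbb 1\{V(\mathbf y|\mathbf x)>t\}\,dt$. This gives the first identity and $\int N\,d\mu=1$, hence (2). For fixed $\mathbf y$ and $\mathbf X\sim P_{\mathbf X}$, the variable $\Omega$ is uniform on $[0,1]$, and the events $V(\mathbf y|\mathbf X)>t$ and $\Omega\le\lambda/M$ agree almost surely. The same representation then gives (3). ∎

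## III. I.I.D. Codebooks

Our benchmark $\epsilon^{\rm iid}$ is the average error probability of $M$ independent codewords with law $P_{\mathbf X}$. It is known exactly [2, Thm. 15], [3, Thm. 8]. By Lemma 1,
$$\epsilon^{\rm iid}=\mathbb E\big[1-(1-\Omega)^{M-1}\big]=\int g_M(\lambda)\,d\mu,\qquad g_M(z)=z-1+(1-z/M)^M,$$
where $\Omega$ is computed for an independent pair.

Put $g(z)=z-1+e^{-z}$ and $\beta(z)=\min\{z,z^2\}$, so that $\beta/3\le g\le\beta$. Since $g_M'(z)\ge1-e^{-z(M-1)/M}\ge\frac{M-1}Mg'(z)$, we have
$$\tfrac{M-1}M\,g\le g_M\le g,\qquad\epsilon^{\rm iid}\le\int\beta(\lambda)\,d\mu\le6\,\epsilon^{\rm iid}. \tag{4}$$

We now locate the part of this integral that matters. In the rest of this section the channel is nondegenerate, the codeword law is standard, and $\frac1n\log M\to R<\infty$.

Let $PV$ denote the joint law $P(x)V(y|x)$. Let $\mathcal Q$ be the set of distributions $T\ll PV$, with the added constraint $T_X=P$ in the constant-composition case. Put $J(T)=D(T\|P\times T_Y)$, a continuous convex function. The random-coding exponent is the minimum over $\mathcal Q$ of
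$$F(T)=\max_{0\le\rho\le1}\big[D(T\|PV)+\rho(J(T)-R)\big].$$
Let $(Q,\rho)$ be a saddle point. By strict convexity, $Q$ is the only minimizer of $F$.

The *critical rate* $R_{\rm cr}$ is the value of $J$ at the minimizer of $D(\cdot\|PV)+J$ over $\mathcal Q$. If $\rho=1$, then $R\le J(Q)=R_{\rm cr}$. If $\rho=0$, then $Q=PV$ and $R\ge I(P,V)$.

The law $Q$ has the same support as $PV$. Otherwise, moving towards $PV$ would decrease the divergence with infinite slope, while $J$ would grow at most linearly. We may therefore differentiate at $Q$ in the direction
$$\Delta=\delta_{(u,b)}+\delta_{(v,a)}-\delta_{(u,a)}-\delta_{(v,b)},$$
which preserves both marginals. This gives
$$\kappa:=\frac{Q(u,a)Q(v,b)}{Q(u,b)Q(v,a)}=\chi^{1/(1+\rho)}>1. \tag{5}$$

For a joint type $T$, let $\lambda_T$ be the expected number of codewords having joint type $T$ with a fixed word of type $T_Y$. For any permutation-invariant codeword law, counting conditional type classes gives
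$$\lambda_{T+\Delta/n}=\lambda_T\,\frac{nT(u,a)\cdot nT(v,b)}{(nT(u,b)+1)(nT(v,a)+1)}. \tag{6}$$
The mean $\lambda(\mathbf y,t)$ is the sum of $\lambda_T$ over the joint types whose output marginal is the type of $\mathbf y$ and whose likelihood exceeds $t$. Write $\lambda=\lambda^{\rm near}+\lambda^{\rm far}$, where $\lambda^{\rm near}$ collects the types within $\delta_n$ of $Q$.

**Lemma 2.** One can choose $\delta_n\to0$ so that
$$\int\beta(\lambda^{\rm far})\,d\mu=o(\epsilon^{\rm iid}). \tag{7}$$
Moreover,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1{\epsilon^{\rm iid}}\int_{\mathcal D_L}\beta(\lambda)\,d\mu=0 \tag{8}$$
holds for $\mathcal D_L=\{\lambda<1/L\}$ if $R>R_{\rm cr}$, and for $\mathcal D_L=\{\lambda>L\}$ if $R<I(P,V)$.

*Proof.* Let $\pi_T$ be the probability that $(\mathbf X,\mathbf Y)$ has type $T$, and consider the types with $\pi_T>0$. Integrating $\beta(\lambda_T)$ over the pairs $(\mathbf y,t)$ to which $T$ contributes gives
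$$\pi_T\min\{1,\lambda_T\}=e^{-nF(T)+o(n)},$$
uniformly in $T$, by the usual type estimates. Hence (4) gives $\epsilon^{\rm iid}\ge e^{-nF(Q)-o(n)}$.

There are polynomially many types, and $\beta(z_1+\dots+z_d)\le d^2\sum_i\beta(z_i)$. So for a fixed radius $\delta$, the left side of (7) is exponentially smaller than $\epsilon^{\rm iid}$. Letting the radius decrease slowly enough proves (7).

Adding $\Delta/n$ to a type divides its likelihood by $\chi$. By (6), for every fixed integer $r$ and uniformly in $(\mathbf y,t)$,
$$\lambda(\mathbf y,t\chi^{-r})\ge(1-o(1))\,\kappa^r\lambda^{\rm near}(\mathbf y,t). \tag{9}$$
Thus $\int\beta(\kappa^r\lambda^{\rm near})\,d\mu\le(6+o(1))\chi^r\epsilon^{\rm iid}$. Take $r>0$ and use this with $r$ and with $-r$. By (5),
$$\int_{\lambda^{\rm near}\le\kappa^{-r}}\beta(\lambda^{\rm near})\,d\mu\le(6+o(1))\,\kappa^{-(1-\rho)r}\epsilon^{\rm iid},$$
$$\int_{\lambda^{\rm near}\ge\kappa^{r}}\beta(\lambda^{\rm near})\,d\mu\le(6+o(1))\,\kappa^{-\rho r}\epsilon^{\rm iid}.$$
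Where $\lambda^{\rm near}\ge\lambda/2$ we have $\beta(\lambda)\le4\beta(\lambda^{\rm near})$. Elsewhere $\beta(\lambda)\le4\beta(\lambda^{\rm far})$. Since $R>R_{\rm cr}$ implies $\rho<1$, and $R<I(P,V)$ implies $\rho>0$, (8) follows. ∎

## IV. Bounds for RCSE

### A. A Finite-Blocklength Bound

By (2), correct decoding is governed by the probability that a list is nonempty. We bound that probability by the argument of Dawson and Sankoff [6], in the conditional form of Kuai, Alajaji and Takahara [7]. Yassaee et al. [8] applied Jensen's inequality to the success probability of a stochastic decoder in a related way.

Let $\psi$ be the piecewise-linear function with $\psi(l)=1/(l+1)$ at the integers $l\ge0$. It is convex, and $\psi(z)\ge1-z/2$. For $\mathcal G\subseteq\mathcal X^n\times\mathcal Y^n$, define
$$\epsilon_{\mathcal G}=1-\mathbb E\big[\mathbb 1_{\mathcal G}(\mathbf X,\mathbf Y)\,\psi((M-1)\Theta)\big],$$
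$$\Theta=\mathbb P\big((\bar{\mathbf X},\mathbf Y)\in\mathcal G,\ V(\mathbf Y|\bar{\mathbf X})>U\,V(\mathbf Y|\mathbf X)\,\big|\,\mathbf X,\mathbf Y,U\big).$$

**Theorem 1.** For every channel and every RCSE,
$$\mathbb E\,\epsilon(\mathcal C)\le\min_{\mathcal G}\epsilon_{\mathcal G}\le\epsilon_{\mathrm{RCU}^*}.$$
For a PIE, the choice $\mathcal G=\mathcal X^n\times\mathcal Y^n$ gives $\epsilon_{\mathcal G}=\mathbb E\,\phi((M-1)\Omega)$, where
$$\phi(z)=1-\frac{2(l-z)}{l(l+1)}\qquad\text{for }l-1\le z<l,\quad l=1,2,\dots$$
This value is at most $\epsilon_{\mathrm{RCU}^+}$, and is strictly smaller whenever $\mathbb P((M-1)\Omega>1)>0$.

*Proof.* Fix $(\mathbf y,t)$. Let $\mathcal S$ be the set of words $\mathbf x$ with $V(\mathbf y|\mathbf x)>t$ and $(\mathbf x,\mathbf y)\in\mathcal G$. Then
$$\mathbb 1\{N\ge1\}\ge\sum_m\mathbb 1\{\mathbf X_m\in\mathcal S\}\;\psi\Big(\sum_{m'\ne m}\mathbb 1\{\mathbf X_{m'}\in\mathcal S\}\Big).$$
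Apply Jensen's inequality to the $m$th term given $\mathbf X_m$. Integrate as in (2), substituting $t=UV(\mathbf y|\mathbf X_m)$. This gives $\mathbb E\,\epsilon(\mathcal C)\le\epsilon_{\mathcal G}$.

Next, averaging over $U$ gives
$$\tfrac12\mathbb E[\mathbb 1_{\mathcal G}\Theta]=\tfrac12\sum_{\mathbf y}\mathbb E\big[\mathbb 1_{\mathcal G}(\mathbf X,\mathbf y)\,\mathbb 1_{\mathcal G}(\bar{\mathbf X},\mathbf y)\min\{V(\mathbf y|\mathbf X),V(\mathbf y|\bar{\mathbf X})\}\big].$$
The pair is exchangeable. So half the minimum may be replaced by $V(\mathbf y|\mathbf X)$ times a weight that is $1$ if $\bar{\mathbf X}$ has the larger likelihood, $\frac12$ in a tie, and $0$ otherwise. Dropping the second indicator, the expression is at most $\mathbb E[\mathbb 1_{\mathcal G}(1-Z-W/2)]$. Since $\psi(z)\ge1-z/2$,
$$1-\epsilon_{\mathcal G}\ge\mathbb E\big[\mathbb 1_{\mathcal G}\,\big(1-(M-1)(1-Z-W/2)\big)\big].$$
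Take $\mathcal G$ to be the set where the last factor is positive. The right side is then $1-\epsilon_{\mathrm{RCU}^*}$.

For a PIE and the full set $\mathcal G$, we have $1-\epsilon_{\mathcal G}=\int\lambda\,\psi(\frac{M-1}M\lambda)\,d\mu$. On $[l-1,l]$ we have $\psi(z)=\frac{2l-z}{l(l+1)}$, so $(z\psi(z))'=1-\phi(z)$ off the integers. The formula follows from (3). Finally, $\phi(z)=z$ for $z<1$, and $\phi(z)<1$ for all $z$. ∎

### B. The Law of the List Size

Theorem 1 uses two moments of one list at a time. However, lists at neighboring output words are related, and this relation determines their whole limiting law.

**Theorem 2 (Poisson law).** Let $Q$ be any distribution on $\mathcal X\times\mathcal Y$ with letters $u,v,a,b$ such that
$$p:=Q(u|a)Q(v|b)\;>\;p':=Q(v|a)Q(u|b)\;>\;0 .$$
Consider a sequence of RCSEs with permutation-invariant codeword laws and $\alpha\to1$. Let $\tilde{\mathbf Y}$ be independent of $\mathcal C$ and uniform on a type class. Let $\mathcal A$ be a nonempty set of joint types with that output marginal, such that $\max_{T\in\mathcal A}\|T-Q\|\to0$. Let $N_0$ count the codewords whose joint type with $\tilde{\mathbf Y}$ lies in $\mathcal A$, and suppose that $\mathbb EN_0\to\nu<\infty$.

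Then, for every sequence of events $\mathcal E$ determined by $\mathcal C$ and every integer $l\ge0$,
$$\mathbb P(\mathcal E,\,N_0=l)-\mathbb P(\mathcal E)\,e^{-\nu}\frac{\nu^l}{l!}\longrightarrow0 .$$

The proof uses an exchangeable pair, as in Stein's method. Its last step is the thinning argument behind Mecke's characterization of mixed Poisson laws [9]. The main work is Step 4, which upgrades pairwise independence to joint independence within a list.

*Proof.* The *list* of a set of joint types consists of the indices of the codewords whose joint type with the given output word lies in that set. Put
$$\kappa=p/p',\qquad Q_k(x_1,\dots,x_k,y)=Q(y)\prod_{h=1}^kQ(x_h|y).$$

*Step 1: Pairs.* Let $\mathcal B$ be a set of types converging uniformly to $Q$, whose list has expected size polynomial in $n$. We claim that there is $\eta_n\to0$ such that, with probability tending to one, every two distinct members of this list have joint type with $\tilde{\mathbf Y}$ within $\eta_n$ of $Q_2$.

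Take two independent words, and condition on $\tilde{\mathbf Y}$ and on their types $T,T'\in\mathcal B$. The count of each triple $(x,x',y)$ is hypergeometric, with mean $nQ_2(x,x',y)+o(n)$. By Hoeffding's inequality, it deviates from its mean by $n^{2/3}$ with probability at most $2e^{-2n^{1/3}}$. The expected number of deviating pairs in the list is at most $\alpha$ times a polynomial times this quantity. It tends to zero, proving the claim.

*Step 2: A random swap.* Independently choose a uniform position $i$ where $\tilde{\mathbf Y}$ equals $a$ and a uniform position $j$ where it equals $b$. Exchange the two letters to obtain $\tilde{\mathbf Y}'$. Then $(\mathcal C,\tilde{\mathbf Y}')$ has the law of $(\mathcal C,\tilde{\mathbf Y})$. Given $(\mathcal C,\tilde{\mathbf Y}')$, the positions $i$ and $j$ are independent and uniform among its $b$-positions and its $a$-positions, respectively.

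For fixed $r\ge0$, let $N_r$ and $N_r'$ be the list sizes of $\mathcal A_r=\mathcal A+r\Delta/n$ at $\tilde{\mathbf Y}$ and at $\tilde{\mathbf Y}'$. By (6), $\mathbb EN_r\to\kappa^r\nu$.

A codeword with letters $(u,v)$ at positions $(i,j)$ is counted by $N_r$ if and only if it is counted by $N'_{r+1}$. Let $K_r$ be the number of codewords that have these letters and are so counted. Given $(\mathcal C,\tilde{\mathbf Y})$, each member of the first list has these letters with probability $p+o(1)$. Given $(\mathcal C,\tilde{\mathbf Y}')$, each member of the second has them with probability $p'+o(1)$.

All these counts have bounded means. It thus suffices to prove the theorem along a subsequence on which $(\mathbb 1_{\mathcal E},N_r,K_r,N'_{r+1})$ converges in law for every $r$. We mark the limits by hats, and put $\xi_r=\kappa^{-r}\hat N_r$. Since $\mathbb EN_r(N_r-1)\le\alpha(\mathbb EN_r)^2$, Fatou's lemma gives
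$$\mathbb E(\xi_r-\nu)^2\le\nu\kappa^{-r}. \tag{10}$$

*Step 3: The limits have all moments.* We show by induction on $k$ that $\sup_r\mathbb E\xi_r^k<\infty$. The case $k=1$ follows from (10), so let $k\ge2$.

Put $\xi'=\kappa^{-r-1}\hat N'_{r+1}$, which has the law of $\xi_{r+1}$, and
$$\zeta=\kappa^{-r}\hat K_r/p=\kappa^{-r-1}\hat K_r/p' .$$
By Step 1, the indicators counted by $K_r$ are asymptotically uncorrelated given $(\mathcal C,\tilde{\mathbf Y}')$. Conditioning on a list size bounds $K_r$, so conditional moments pass to the limit:
$$\mathbb E[\zeta|\xi_r]=\xi_r,\qquad\mathbb E[\zeta|\xi']=\xi',\qquad\mathrm{Var}(\zeta|\xi')\le\kappa^{-r}\xi'/p',\qquad0\le\zeta\le\xi'/p' .$$

Let $f(z)=z^k$ on $[0,L]$, continued beyond $L$ by its tangent line. It is convex and Lipschitz, and $f''(z)\le k^2z^{k-2}$ for $z\neq L$. Jensen's inequality given $\xi_r$, followed by Taylor's formula around $\xi'$, yields
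$$\mathbb Ef(\xi_r)\le\mathbb Ef(\zeta)\le\mathbb Ef(\xi_{r+1})+k^2(p')^{1-k}\kappa^{-r}\,\mathbb E\xi_{r+1}^{k-1}.$$
By induction, the last terms have a finite sum over $r$, and this sum does not depend on $L$. By (10), $\mathbb Ef(\xi_r)\to f(\nu)\le\nu^k$ as $r\to\infty$. Iterating the inequality and letting $L\to\infty$ completes the induction.

*Step 4: Tuples.* Fix $r$. Call a distribution $\tau$ on $\mathcal X^k\times\mathcal Y$ *visible* if, for every $\delta>0$, the probability of the following event has a positive upper limit: some $k$ distinct members of the list of $\mathcal A_r$ have joint type with $\tilde{\mathbf Y}$ within $\delta$ of $\tau$.

We claim that no distribution other than $Q_k$ is visible. By compactness, it then follows for each fixed $k$ and $\delta$ that, with probability tending to one, all $k$-tuples of distinct members have joint type within $\delta$ of $Q_k$.

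Suppose that $\tau\neq Q_k$ is visible, with $k$ minimal. By the assumption on $\mathcal A$ and Step 1, $k\ge3$. Marginals of visible distributions are visible, so summing out any one input coordinate of $\tau$ leaves $Q_{k-1}$. We first prove that
$$\tau(s|a)\,\tau(s'|b)=\tau(s'|a)\,\tau(s|b) \tag{11}$$
whenever $s,s'\in\mathcal X^k$ differ in a single coordinate.

Suppose that (11) fails. By symmetry, we may assume that $s,s'$ differ in the last coordinate and that the left side is larger. Since $\tau\ne Q_k$, there are $w\in\mathcal X^{k-1}$, $x$ and $y$ for which the linear functional
$$\Lambda(\sigma)=\sigma(w,x,y)-Q(x|y)\sum_{x'}\sigma(w,x',y)$$
is positive at $\tau$. Choose $c,\delta>0$ and $\theta>\theta'>0$ such that every distribution $\sigma$ within $2\delta$ of $\tau$ satisfies
$$\Lambda(\sigma)\ge c,\qquad\sigma(s|a)\sigma(s'|b)\ge\theta,\qquad\sigma(s'|a)\sigma(s|b)\le\theta'. \tag{12}$$

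Let $\Delta'$ be defined as $\Delta$, with $(s_k,s'_k)$ in place of $(u,v)$. For fixed $\ell\ge0$, let $\mathcal B_\ell$ consist of the types in $\mathcal A_r+\ell\Delta'/n$. By (6), its list has expected size $O(n^{2\ell})$, so Step 1 applies to it. Let $B_\ell$ count the tuples $(m_1,\dots,m_k)$ of distinct indices such that:

- $m_1,\dots,m_{k-1}$ are in the list of $\mathcal A_r$;
- $m_k$ is in the list of $\mathcal B_\ell$;
- the joint type of the tuple with $\tilde{\mathbf Y}$ is within $\delta+4\ell/n$ of $\tau$.

We show that the truncated means of $B_\ell$ are both bounded in $\ell$ and exponentially growing in $\ell$.

For boundedness, fix $m_1,\dots,m_{k-1}$, and give $\mathbb R^n$ the inner product normalized by $1/n$. Let $e$ be the indicator vector of the positions where these codewords read $w$. Let $e_m$ have entries
$$\mathbb 1\{\tilde Y_h=y\}\big(\mathbb 1\{X_{m,h}=x\}-Q(x|y)\big),\qquad h=1,\dots,n .$$
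All these vectors have norm at most one. Each index $m$ that completes a tuple counted by $B_\ell$ satisfies $\langle e,e_m\rangle\ge c$, by (12). On the event of Step 1 for $\mathcal B_\ell$, distinct completions satisfy $|\langle e_m,e_{m'}\rangle|\le\eta_n$. If there are $d$ completions, the Cauchy–Schwarz inequality gives
$$c^2d^2\le\Big\|\sum_me_m\Big\|^2\le d+\eta_nd^2 .$$
So $d\le2/c^2$ for large $n$, and $B_\ell\le2c^{-2}N_r^{k-1}$ with probability tending to one. By Step 3, for all $\ell$ and $L$,
$$\limsup_n\mathbb E\min\{B_\ell,L\}\le2c^{-2}\,\mathbb E\hat N_r^{k-1}<\infty. \tag{13}$$

For growth, let $K$ be the number of tuples counted by $B_\ell$ that read $s$ at position $i$ and $s'$ at position $j$. For such a tuple, the swap leaves the types of the first $k-1$ words unchanged and adds $\Delta'/n$ to the type of the last. It moves the joint type by $4/n$. The tuple is therefore counted by $B'_{\ell+1}$, the value of $B_{\ell+1}$ at $\tilde{\mathbf Y}'$. By (12),
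$$\mathbb E[K|\mathcal C,\tilde{\mathbf Y}]\ge\theta B_\ell,\qquad\mathbb E[K|\mathcal C,\tilde{\mathbf Y}']\le\theta'B'_{\ell+1}.$$
Since $K\le B_\ell$, we have $\min\{K,L\}\ge(K/B_\ell)\min\{B_\ell,L\}$ when $B_\ell>0$. Using this with the first inequality, and Jensen's inequality with the second,
$$\theta\,\mathbb E\min\{B_\ell,L\}\le\mathbb E\min\{K,L\}\le\theta'\,\mathbb E\min\{B_{\ell+1},L/\theta'\}.$$
Iterating from $\ell=0$ and $L=1$, we get for large $n$
$$\mathbb E\min\{B_\ell,(\theta')^{-\ell}\}\ge(\theta/\theta')^\ell\,\mathbb P(B_0\ge1).$$
As $\tau$ is visible, this contradicts (13) for large $\ell$. Hence (11) holds.

Now fix a coordinate $h$, and sum (11) over all $s'$ that agree with $s$ outside it:
$$\tau(s|a)\prod_{h'\ne h}Q(s_{h'}|b)=\tau(s|b)\prod_{h'\ne h}Q(s_{h'}|a).$$
Take $s_1=u$ and $s_2=\dots=s_{k-1}=v$. These letters have positive probability under $Q_{k-1}(\cdot|a)$, so we can choose $s_k$ with $\tau(s|a)>0$. The case $h=k$ gives $\tau(s|b)>0$, so all the $Q(s_h|a)$ and $Q(s_h|b)$ are positive. Comparing the cases $h=1$ and $h=2$ gives
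$$Q(u|a)/Q(u|b)=Q(v|a)/Q(v|b),$$
that is, $p=p'$. This contradiction proves the claim.

*Step 5: Thinning.* By Step 4, the letters of the members of a list at the random positions $(i,j)$ are asymptotically jointly independent, given the codebook and the output word. Thus $\hat K_r$ is binomial with parameters $(\hat N_r,p)$ given $(\hat{\mathbb 1}_{\mathcal E},\hat N_r)$. It is also binomial with parameters $(\hat N'_{r+1},p')$ given $(\hat{\mathbb 1}_{\mathcal E},\hat N'_{r+1})$.

Let $G_r(z)=\mathbb E[\hat{\mathbb 1}_{\mathcal E}(1-z)^{\hat N_r}]$. Computing $\mathbb E[\hat{\mathbb 1}_{\mathcal E}(1-z)^{\hat K_r}]$ in both ways gives $G_r(pz)=G_{r+1}(p'z)$ for $0\le z\le1$. These functions are analytic on $(0,2)$, so $G_r(z)=G_{r+1}(z/\kappa)$ on $(0,1]$. Hence, for every $r$,
$$G_0(z)=\mathbb E\big[\hat{\mathbb 1}_{\mathcal E}\,(1-z\kappa^{-r})^{\kappa^r\xi_r}\big].$$
Let $r\to\infty$. By (10), $G_0(z)=\mathbb E[\hat{\mathbb 1}_{\mathcal E}]\,e^{-\nu z}$, which proves the theorem. ∎

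**Remark 1.** Some condition on $Q$ is needed. For a dithered binary linear code over the erasure channel, the number of codewords compatible with an output is zero or a power of two. It cannot tend to a Poisson variable with positive mean.

### C. The Asymptotically Exact Bound

**Theorem 3 (Main result).** Let the channel be nondegenerate. Consider any sequence of RCSEs with a standard codeword law, sizes $M=M_n\ge2$ and $\alpha\to1$. In particular, these may be any PIEs with such a law. Then
$$\mathbb E\,\epsilon(\mathcal C)\le(1+o(1))\,\epsilon^{\rm iid}. \tag{14}$$
If also $\liminf\frac1n\log M>R_{\rm cr}$, then
$$\mathbb E\,\big|\epsilon(\mathcal C)/\epsilon^{\rm iid}-1\big|\longrightarrow0. \tag{15}$$

*Proof.* Passing to subsequences, we may assume that $\frac1n\log M\to R\in[0,\infty]$. Every code has $\epsilon(\mathcal C)\ge1-|\mathcal Y|^n/M$, which settles the case $R=\infty$. Let $R<\infty$, and take $Q$ and $\delta_n$ from Section III.

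Let $h(\mathbf y,t)$ be the average of $(N(\cdot,t)-1)^+$ over the type class of $\mathbf y$. It is a function of $\mathcal C$, and
$$\epsilon(\mathcal C)-\epsilon^{\rm iid}=\int\big(h-g_M(\lambda)\big)\,d\mu .$$
Note that $\lambda$ is constant on type classes. Fix $L>1$ and split the integral into three parts.

*Long lists, $\lambda>L$.* Both $N-(N-1)^+$ and $\lambda-g_M(\lambda)$ lie in $[0,1]$. Also $\mathrm{Var}\,N\le\lambda+(\alpha-1)\lambda^2$. Hence
$$\mathbb E|h-g_M(\lambda)|\le\lambda\big(\sqrt{1/L+\alpha-1}+1/L\big).$$
By (4), the integral of this over the region is at most $(12L^{-1/2}+o(1))\,\epsilon^{\rm iid}$.

*Moderate lists, $1/L\le\lambda\le L$.* Define $h^{\rm near}$ as $h$, but counting only the codewords with types within $\delta_n$ of $Q$. Then $\mathbb E|h-h^{\rm near}|\le\lambda^{\rm far}$. We claim that, uniformly on this region,
$$\mathbb E|h^{\rm near}-g(\lambda^{\rm near})|\to0 .$$

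It suffices to check this along sequences of points $(\mathbf y,t)$ on which $\lambda^{\rm near}$ is positive and converges to some $\nu$. By (5), Theorem 2 applies to the restricted count $N_0$. Its second moment is bounded, so it is uniformly integrable. For events $\mathcal E$ determined by $\mathcal C$ we therefore have
$$\mathbb E[\mathbb 1_{\mathcal E}\,h^{\rm near}]=\mathbb E[\mathbb 1_{\mathcal E}(N_0-1)^+]=\mathbb P(\mathcal E)\,g(\nu)+o(1).$$
Taking $\mathcal E=\{h^{\rm near}>g(\nu)\}$ and its complement proves the claim.

The same reasoning applies to the i.i.d. ensemble, for which $\mathbb Eh=g_M(\lambda)$. It gives $|g_M(\lambda)-g(\lambda^{\rm near})|\le\lambda^{\rm far}+o(1)$. For the given ensemble, then,
$$\mathbb E|h-g_M(\lambda)|\le2\lambda^{\rm far}+o(1).$$
By (4), the region has measure at most $6L^2\epsilon^{\rm iid}$, and on it $(\lambda^{\rm far})^2\le L\beta(\lambda^{\rm far})$. By (7) and the Cauchy–Schwarz inequality, its contribution is $o(\epsilon^{\rm iid})$.

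*Short lists, $\lambda<1/L$.* Use $(N-1)^+\le\binom N2$, then $g(z)\ge\frac{z^2}2(1-\frac z3)$ and (4):
$$\mathbb Eh\le\alpha\,\frac{M-1}{2M}\,\lambda^2\le\frac{\alpha}{1-1/(3L)}\,g_M(\lambda).$$

Adding the three parts, and letting $n\to\infty$ and then $L\to\infty$, proves (14). On short lists we also have $\mathbb E|h-g_M(\lambda)|\le(\alpha+1)\beta(\lambda)$. For $R>R_{\rm cr}$, (8) shows that this contribution is negligible in the same limit, which proves (15). ∎

**Remark 2.** The sequence of ensembles is arbitrary. For a fixed channel and codeword law, the $o(1)$ in (14) is therefore uniform over all $M$ and all PIEs. The proof gives no rate of convergence, so at a given blocklength one should use Theorem 1.

**Remark 3.** Honda [10] found the exact asymptotics of $\epsilon^{\rm iid}$ for product codeword laws. Under the assumptions of (15), those formulas hold for every PIE and for its typical codes. Earlier related results concern the exponent. Domb et al. [11] showed that the random-coding exponent is tight for the average linear code, and Truong et al. [12] showed that the exponent of a random code concentrates. In (15) the error probability itself concentrates.

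### D. Performance Comparison

The improvement over the union bounds does not vanish with the blocklength.

**Proposition 1.** Consider PIEs with a standard codeword law over a nondegenerate channel, with $\frac1n\log M\to R\in(R_{\rm cr},I(P,V))$. Then
$$\limsup_n\frac{\epsilon^{\rm iid}}{\epsilon_{\mathrm{RCU}^*}}\le\limsup_n\frac{\epsilon^{\rm iid}}{\epsilon_{\mathrm{RCU}^+}}<1 .$$
If two choices of letters in (1) give values of $\log\chi$ with an irrational quotient, then $\epsilon^{\rm iid}/\epsilon_{\mathrm{RCU}^+}\to\Gamma(2-\rho)$, with $\rho\in(0,1)$ as in Section III.

*Proof.* Put $g_+(z)=\int_0^z\min\{1,z'\}\,dz'$. Since $M\to\infty$, (3) and (4) give
$$\epsilon^{\rm iid}\sim\int g(\lambda)\,d\mu,\qquad\epsilon_{\mathrm{RCU}^+}\sim\int g_+(\lambda)\,d\mu .$$
We have $g<g_+\le\beta$ on $(0,\infty)$. By (8), there is an $L$ such that the region $1/L\le\lambda\le L$ eventually carries half of the first integral. On that region $g_+/g$ is bounded away from one, which proves the first claim.

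For the second, the monotone functions $z\mapsto\mu\{\lambda>z\}/\epsilon^{\rm iid}$ are bounded by $6/\beta(z)$. Let $H$ be any subsequential limit. By (7) and (9), $H(\kappa^rz)\ge\chi^{-r}H(z)$ for almost all $z$ and $r=\pm1$. So $z^{1+\rho}H(z)$ is almost everywhere invariant under $z\mapsto\kappa z$.

This holds for two values of $\kappa$ with incommensurable logarithms, so $H(z)=Cz^{-1-\rho}$ almost everywhere. By (8), the two integrals above, divided by $\epsilon^{\rm iid}$, tend to
$$\int_0^\infty g'H\,dz=\frac{C\,\Gamma(1-\rho)}\rho\qquad\text{and}\qquad\int_0^\infty g_+'H\,dz=\frac C{\rho(1-\rho)} .$$
The first limit equals one, so $C>0$, and the ratio is $\Gamma(2-\rho)$. ∎

The constant $\Gamma(1-\rho)/\rho$ agrees with the nonlattice constant in [10].

## V. Linear Codes

Theorem 3 uses nothing about triples of codewords. It therefore applies to ensembles with little randomness, such as dithered codes with a uniform Toeplitz generator matrix. We give one consequence for the maximal error probability.

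Let the channel be additive over $\mathbb F_q$, and let $P$ be uniform. The channel is nondegenerate if, for example, the noise has full support and is not uniform. This includes every BSC with crossover probability in $(0,\frac12)$. Identify $\mathbb F_q^n$ with the field $\mathbb F_{q^n}$ through any basis.

**Corollary 1.** Let the channel be nondegenerate and additive over $\mathbb F_q$, with $P$ uniform. For each $n$, let $\mathcal C_0\subseteq\mathbb F_q^n$ be any linear code of size $M\ge q$. Then for some nonzero $\gamma\in\mathbb F_{q^n}$, the linear code $\gamma\mathcal C_0$ has a deterministic decoder with maximal error probability
$$\overline\epsilon\le(1+o(1))\,\epsilon^{\rm iid}.$$
If $\liminf\frac1n\log M>R_{\rm cr}$, this holds for all but a vanishing fraction of the multipliers $\gamma$.

*Proof.* Draw $\gamma$ uniformly among the nonzero elements, and independently draw a uniform dither $\mathbf D$. Consider the codebook $(\gamma\mathbf c+\mathbf D)_{\mathbf c\in\mathcal C_0}$. Any two of its codewords are uniform over the ordered pairs of distinct words. It is thus an RCSE with codeword law $P^n$ and $\alpha=q^n/(q^n-1)\to1$, so Theorem 3 applies. On an additive channel the dither does not affect $\epsilon(\mathcal C)$, so (14) and (15) hold for $\epsilon(\gamma\mathcal C_0)$.

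We now use the decoder of [1, Thm. 2]. Fix a most likely noise word in each coset of $\gamma\mathcal C_0$, and subtract from the output the word chosen for its coset. This is an ML rule. It succeeds exactly when the noise is one of the chosen words, whichever message was sent. Hence $\overline\epsilon=\epsilon(\gamma\mathcal C_0)$. The first claim follows from (14), and the second from (15) and Markov's inequality. ∎
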